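# The cost of learning rankings from linearly many comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $n$ items can be learned agnostically from $O(n)$ pairwise comparisons, yet the known polynomial-time learners use $n\,\mathrm{polylog}\,n$ comparisons. We ask whether linear sample size can be attained efficiently when the learner may output an arbitrary predictor. Under a hardness assumption for sparse noisy parities, the answer is no. Polynomial-time learning to accuracy $\epsilon$ requires $\Omega(n\log n/(\epsilon^2\log\log n))$ comparisons, and linear sample size requires time $\exp(n^{\Omega(1)})$. For low-degree polynomials and sum-of-squares relaxations we prove the corresponding bounds unconditionally. Conversely, for every fixed $\delta,\epsilon>0$ we give a learner that uses $O(n)$ comparisons and time $\exp(O(n^\delta))$ under any distribution. The same conclusions hold for halfspaces over 2-sparse vectors.

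## 1 Introduction

Predicting the outcomes of pairwise comparisons is a basic task in preference learning. In the agnostic formulation, pairs and outcomes come from an arbitrary distribution, and the goal is to predict nearly as well as the best ranking of the $n$ items. Rankings have VC dimension $n-1$ [16], so $\Theta(n/\epsilon^2)$ comparisons are necessary and sufficient. Finding the best ranking on a sample, however, is the maximum acyclic subgraph problem, which is NP-hard. Under the unique games conjecture it is hard even to beat a random ordering [11].

This hardness need not apply to a learner whose output is not a ranking. Answering a question of Abernethy [1], Hazan, Kale and Shalev-Shwartz [12] gave an efficient learner of this kind, with sample size $O(n\log^3n/\epsilon^2)$. The max-norm bound of Srebro and Shraibman [20] lowers this to $O(n\log^2n/\epsilon^2)$. Daniely, Linial and Shalev-Shwartz [9] studied halfspaces over sparse vectors, whose 2-sparse case is equivalent to ranking. Under an average-case hardness assumption, they separated statistical from efficient sample complexity at sparsity three. At sparsity two the logarithms remained. To our knowledge, neither a superlinear lower bound nor a subexponential-time learner with linear sample size was known.

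It is natural to suspect that the logarithms are an artifact, since for rankings with only two tiers the max-norm bound already gives $O(n/\epsilon^2)$. We show that they are not. Our contributions are the following.

**(a)** We construct comparison graphs of average degree of order $\log n/\log\log n$ on which rankings correlate with a parity code of large dual distance. A learner with small sample size can then distinguish noisy codewords from random strings. Under a weak form of the assumption of Applebaum et al. [3], polynomial-time learners therefore need $\Omega(n\log n/(\epsilon^2\log\log n))$ examples, and $Cn/\epsilon^2$ examples force time $\exp(n^{\Omega(1/C)})$. See Section 3.

**(b)** We prove these lower bounds with no assumption for two families of methods. One consists of predictors of low degree in the labels, with arbitrary dependence on the comparison graph (Section 3). The other is the sum-of-squares hierarchy for rankings (Section 4).

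**(c)** We show that the time bound in (a) has the right form. For every $\delta>0$, there is a learner with sample size $n(1/\epsilon)^{O(1/\delta^2)}$ and time $\exp(O(n^\delta))$, up to polynomial factors. See Section 5.

Together, (a) and (c) decide when linear sample size is possible. At small fixed accuracy it is attainable in time $\exp(n^\delta)$ for every $\delta>0$ and, under the assumption, not in time $\exp(n^{o(1)})$.

Both directions turn on small, well-connected groups of items. For the lower bound we nest such groups at many scales and compare each item at most once per scale. One hidden bit per item then masks the order within every group. For the upper bound we peel off such groups until each piece has a regularized Laplacian with few large eigenvalues. On such a piece a nearly optimal ranking can be found.

Multi-scale graphs were used for maximum acyclic subgraph in [6, 11]. Those results concern the algorithms that must output a ranking, and do not bound sample size. Turning a learner into a distinguisher follows [9], and correlating halfspaces with parities follows Daniely [8]. Unknown signs shared by many edges also cause hardness in the multi-layer block models of Lei, Zhang and Zhu [14]. Here the signs must in addition be realized by a single ranking. Our algorithm builds on Arora, Barak and Steurer [4], Steurer [21], and global correlation rounding [5, 17].

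The next subsection states the problem. Section 2 introduces the hard graphs, Sections 3 and 4 give the lower bounds, and Section 5 gives the algorithm. The longer proofs are in the appendices.

### 1.1 Agnostic learning of rankings

An example is an ordered pair $(u,v)$ of distinct items with a label $y\in\{\pm1\}$. A ranking $\pi$ predicts $h_\pi(u,v)=1$ if $u$ precedes $v$, and $-1$ otherwise. For a distribution on examples and a predictor $g$, put
$$\mathrm{cor}(g)=\mathbb E[y\,g(u,v)].$$
If $g$ takes values in $\{\pm1\}$, its error is $(1-\mathrm{cor}(g))/2$.

A learner has *sample size $m$ and accuracy $\epsilon$* if, for every distribution, it maps $m$ independent examples to a $\{\pm1\}$-valued predictor $g$ with
$$\mathbb E\,\mathrm{cor}(g)\ \ge\ \max_\pi\mathrm{cor}(h_\pi)-2\epsilon. \tag{1}$$
The learner and the predictor may be randomized. The *running time* covers reading the sample, training, and making one prediction.

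A ranking is a halfspace on the 2-sparse vectors $e_v-e_u$. Conversely, write a 2-sparse vector in $\{-1,0,1\}^n$ as $x'+x''$, with $x',x''\in\{0,\pm e_1,\dots,\pm e_n\}$. A halfspace compares $\langle w,x'\rangle+b$ with $-\langle w,x''\rangle$, so it is a ranking of $4n+2$ items. Our bounds on sample size therefore apply to both problems.

## 2 The Nested Matching Model

Fix integers $B,L\ge1$ and let $Q=2B$. The vertices are the $n_0=BQ^L$ strings
$$x=(p_1,b_1,p_2,b_2,\dots,p_L,b_L,p_{L+1}),\qquad p_t\in[B],\quad b_t\in\{0,1\}.$$
For $t\in[L]$, a *bundle of level $t$* is a prefix $k=(p_1,b_1,\dots,b_{t-1},p_t)$. The vertices extending $k$ form two sides, according to the value of $b_t$. Each side has $BQ^{L-t}$ vertices.

Independently for each bundle, join its two sides by a uniformly random perfect matching. Direct the edges from side 0 to side 1. An edge $e$ inherits the level of its bundle, which we denote by $k(e)$. Every vertex has exactly one edge of each level.

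A *nested graph* on $n$ items is a disjoint union of subgraphs of such graphs, possibly with further isolated items. Different parts of the union have different bundles.

### 2.1 Notation

We write $\log$ for the base 2 logarithm and $\ln$ for the natural one. The relations $\lesssim$ and $\gtrsim$ hide universal constants unless stated otherwise.

Let $F$ be a set of edges. A *leaf* of $F$ is a vertex of degree one in $F$. An edge of $F$ is *lonely* if its bundle contains no other edge of $F$. We write $\ell(F)$ for the number of leaves and $\sigma(F)$ for the number of lonely edges.

### 2.2 The planted rankings

Give each item $x$ a sign $\alpha_x$ and each bundle $k$ a sign $\gamma_k$. For an edge $e=(x,x')$, define the parity
$$\chi_e=\alpha_x\,\alpha_{x'}\,\gamma_{k(e)}.$$

**Lemma 1.** *There are rankings $\pi(\alpha,\gamma)$ such that, for every pair $(u,v)$, the value $h_{\pi(\alpha,\gamma)}(u,v)$ is a polynomial of degree at most 3 in $(\alpha,\gamma)$. On an edge $e=(x,x')$,*
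$$h_{\pi(\alpha,\gamma)}(e)=\tfrac12\big(\alpha_{x'}-\alpha_x+\gamma_{k(e)}+\chi_e\big). \tag{2}$$

*Proof.* First define an auxiliary order. The parts of the union and the extra items come in a fixed order. Two strings in one part are compared at the first coordinate where they differ. If this is $p_t$, the smaller value comes first. If it is $b_t$, with common prefix $k$, then side 0 comes first exactly when $\gamma_k=1$. This is the order of the leaves of an ordered tree. Its comparison function $h_0(u,v)$ is a constant or $\pm\gamma_k$.

Now put the items with $\alpha_x=-1$ before those with $\alpha_x=1$, using the auxiliary order within each group. The resulting ranking has
$$h(u,v)=\tfrac12(\alpha_v-\alpha_u)+\tfrac12(1+\alpha_u\alpha_v)\,h_0(u,v).$$
On an edge, $h_0(e)=\gamma_{k(e)}$. ∎

### 2.3 Independence of the parities

A system of parities has *dual distance greater than $R$* if no nonempty set of at most $R$ of them has constant product. Equivalently, any $R$ of them are independent uniform signs when the variables are independent uniform signs.

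The parities of the random graph above can have short dependencies. The next theorem says that deleting a few edges removes them all.

**Theorem 2.** *Let $R$ be an integer with*
$$\max\{128,\log n\}\le R\le n^{1/404}. \tag{3}$$
*There is a nested graph on $n$ items, with $L\le\log n$ levels, whose edge set $E$ satisfies*
$$\frac{n\log n}{1212\log R}\ \le\ |E|\ \le\ n\log n, \tag{4}$$
*and in which every nonempty $F\subseteq E$ with $|F|\le R$ satisfies*
$$\ell(F)+2\sigma(F)\ge3,\qquad \ell(F)+\sigma(F)\ge\frac{|F|}{144L}. \tag{5}$$
*In particular, the parities $(\chi_e)_{e\in E}$ have dual distance greater than $R$.*

The last claim holds because each leaf and each lonely edge gives a variable that occurs exactly once in $\prod_{e\in F}\chi_e$. The rest is proved in Appendix A.

## 3 Lower bounds on the sample size

Fix $R$ satisfying (3) and the graph of Theorem 2. Let $0<\epsilon\le1/16$ and $\theta=16\epsilon$. For $z\in\{\pm1\}^E$, let $\mathcal D_z$ be the following distribution on examples: the pair $e$ is uniform on $E$, and the label has conditional mean $\theta z_e$.

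We consider two laws for $z$. Under the *null law*, $z$ is uniform. Under the *planted law*, $z_e=\xi_e\chi_e$, where $\alpha,\gamma$ are uniform and each $\xi_e$ independently equals $-1$ with probability $1/4$ and $1$ otherwise. By (2), the planted law satisfies
$$\mathbb E\big[z_e\,h_{\pi(\alpha,\gamma)}(e)\big]=\tfrac14\qquad\text{for every }e\in E. \tag{6}$$

The sample sizes of interest are those with
$$m\le\frac{|E|}{2^{17}\epsilon^2}. \tag{7}$$
By (4), this includes all $m\le c\,n\log n/(\epsilon^2\log R)$ for a universal $c>0$.

We begin with low-degree estimation, in the sense of Schramm and Wein [19]. A *predictor of degree $D$* is a real polynomial of degree at most $D$ in the training labels. Its coefficients may depend arbitrarily on the graph, the training pairs and the query pair.

**Theorem 3.** *Draw $z$ from the planted law, and draw $m$ training examples and a test example $(e,y)$ from $\mathcal D_z$, where $m$ satisfies (7). The best ranking has expected correlation at least $4\epsilon$. Every predictor $g$ of degree at most $R/2$ with $\mathbb Eg^2\le1$ has $\mathbb E[yg]\le\epsilon$.*

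For general algorithms we have the following reduction.

**Theorem 4.** *Suppose a learner has accuracy $\epsilon$, running time $T$, and sample size satisfying (7). Then a circuit of size $\mathrm{poly}(T)$ distinguishes the planted law from the null law with advantage at least $1/32$.*

Both theorems are proved in Appendix B. Some assumption is needed to turn Theorem 4 into a lower bound, since empirical risk minimization is efficient if $\mathrm P=\mathrm{NP}$.

**Assumption 1.** *There is a constant $a>0$ such that the following holds for all large $N$ and all $R\ge(\log N)^{1/a}$. Take $N$ parities of three variables each, with dual distance greater than $R$. Evaluate them on uniform variables, and flip each value independently with probability $1/4$. No circuit of size $2^{R^a}$ distinguishes the result from a uniform string with advantage $1/32$.*

Assumptions of this kind go back to Alekhnovich [2]. Applebaum et al. [3] assume hardness against circuits of size exponential in the dual distance, whereas we need only $2^{R^a}$.

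**Corollary 5.** *Under Assumption 1, the following hold for learners of accuracy $\epsilon\le1/16$ and all large $n$.*

*i) For each fixed $K$, a learner with running time at most $2^{(\log n)^K}$ has sample size*
$$m\ \gtrsim\ \frac{n\log n}{\epsilon^2\log\log n},$$
*where the constant depends on $K$ and $a$.*

*ii) For each fixed $C\ge1$, a learner with sample size at most $Cn/\epsilon^2$ has running time at least $\exp(n^{c'/C})$, where $c'>0$ depends only on $a$.*

*Proof.* Here $N=|E|\le n\log n$. For i), take $R=\lceil(\log n)^{K'}\rceil$ with $K'=1+(K+2)/a$. If (7) held, Theorem 4 would give a distinguisher of size less than $2^{R^a}$.

For ii), take $R=\lfloor n^{c''/C}\rfloor$, with $c''$ a small universal constant. Then (3) and (7) hold, so $\mathrm{poly}(T)>2^{R^a}$. ∎

**Remark:** These bounds persist when the learner is told the distribution of the pairs and the whole nested structure. Only $\alpha$, $\gamma$ and the noise are hidden. Assumption 1 is used only for the systems built in Appendix A.

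## 4 Sum-of-squares relaxations

The learners of [12, 20] compete with a convex set containing all rankings. One might hope to remove the logarithms by using a tighter convex set. We show that the sum-of-squares hierarchy does not achieve this.

Introduce a variable $X_{uv}$ for each ordered pair. For even $D$, a *pseudo-ranking of degree $D$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ in these variables, such that:

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le D/2$;
- $\tilde{\mathbb E}p=0$ whenever $p$ vanishes at every $h_\pi$.

The last condition includes antisymmetry and transitivity.

**Theorem 6.** *Let $n$ be large and let $D$ be even, with $\log n\le D\le n^{1/1000}$. There is a graph on $n$ items with $|E|\gtrsim n\log n/\log D$ edges that has the following property. For every $y\in\{\pm1\}^E$, some pseudo-ranking of degree $D$ satisfies*
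$$\tilde{\mathbb E}X_e=y_e/2\qquad\text{for all }e\in E.$$

The proof is in Appendix C. The theorem says that the degree-$D$ relaxation shatters $E$ with margin $1/2$, so it overfits until the sample size has order $n\log n/\log D$. On random labels it reports agreement on at least $3/4$ of the edges. When $D=n^{o(1)}$, the best true ranking agrees on only $1/2+o(1)$ of them, by Lemma 12 and Hoeffding's inequality.

## 5 Linear sample size in subexponential time

We now show that Corollary 5 ii) cannot be improved to a bound $\exp(n^c)$ with $c$ independent of $C$.

**Theorem 7.** *For every $\delta\in(0,1)$ and $\epsilon\in(0,1/2]$, there is a learner with accuracy $\epsilon$, sample size*
$$m=n\,(1/\epsilon)^{O(1/\delta^2)},$$
*and running time $\exp(O(n^\delta))\,\mathrm{poly}(m)$.*

As is customary, we treat eigenvalue computations and semidefinite programs as solved exactly.

Consider a multigraph with adjacency matrix $A$, degrees $d_x$ and average degree $\tau>0$. Its regularized Laplacian is
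$$\mathscr L_{xx'}=\frac{A_{xx'}}{\sqrt{(d_x+\tau)(d_{x'}+\tau)}}.$$
This matrix is due to Chaudhuri, Chung and Tsiatas [7], and the choice of $\tau$ to Qin and Rohe [15]. As in spectral clustering [13, 15], regularization removes dependence on the minimum degree. Call the multigraph *$(r,\lambda)$-simple* if $\mathscr L$ has at most $r$ eigenvalues greater than $\lambda$.

The first lemma splits an arbitrary comparison graph into simple pieces, while using each item a bounded number of times on average.

**Lemma 8.** *Let $0<\lambda\le1/2$, let $\beta,\eta\in(0,1)$, and suppose $n\ge\lambda^{-100/\beta^2}$. Put $\kappa=\lambda^{84/\beta^2}$. Given a multigraph with $n$ vertices and $M$ edges, one can find in polynomial time edge-disjoint $(n^\beta,\lambda)$-simple subgraphs that cover all but $\eta M$ edges. Their vertex counts sum to at most $n/(\kappa\eta)$.*

The second lemma performs approximate empirical risk minimization on a piece.

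**Lemma 9.** *Let $q\ge2$ be an integer, $\eta=1/q$ and $\lambda=\eta^4$. Suppose an $(r,\lambda)$-simple multigraph, with $r\ge1$, has $k$ vertices and $M$ directed edges carrying weights $y_e\in[-1,1]$. In time $\exp(O(r\lambda^{-2}\ln^2k))\,\mathrm{poly}(M)$ one can sample a ranking $\hat\pi$ with*
$$\mathbb E\sum_ey_eh_{\hat\pi}(e)\ \ge\ \max_\pi\sum_ey_eh_\pi(e)-16\eta M.$$

A direct application of [5] would require $\lambda$ to shrink with the number $k$ of possible positions. We avoid this by coarsening each item's position according to the quantiles of its own marginal distribution.

---

**Algorithm 1.** Ranking by pieces.

**Input:** $2m-1$ examples and a query pair.

**Step 1:** Keep the labels of $m$ examples and call them *visible*. Hide the other labels, and insert the query among the hidden examples at a uniformly random position.

**Step 2:** Couple the $i$-th visible example with the $i$-th hidden one, ordering each couple by a fair coin. Apply Lemma 8 to this list of $2m$ pairs, without using labels or coins.

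**Step 3:** Apply Lemma 9 to each piece. The weight of a visible pair is its label, and the weight of a hidden pair is zero.

**Step 4:** Answer the query using the ranking of its piece. If it lies in no piece, answer at random.

---

Different pieces may rank the same items differently. Appendix D proves the two lemmas and Theorem 7.

## 6 Discussion

Under Assumption 1, rankings and 2-sparse halfspaces have a gap between statistical and efficient sample complexity. At fixed accuracy the gap closes, up to constants, with time $\exp(n^\delta)$ for any $\delta>0$. It does not close with time $\exp(n^{o(1)})$.

We have not determined the exact sample size for polynomial time. It lies between $n\log n/\log\log n$ and $n\log^2n$. At time $\exp(n^\delta)$ and fixed accuracy, our bounds on the number of examples per item are $\Omega(1/\delta)$ and $\exp(O(1/\delta^2))$.

Our parity systems are random, but they have a nested structure. We do not know how to derive their hardness from that of uniformly random 3-XOR. Theorems 2, 3, 4, 6 and 7 use no hardness assumption.

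## Appendix A. Proof of Theorem 2

Set
$$B=R^{100},\qquad Q=2B\le R^{101},\qquad L=\Big\lfloor\frac{\log n}{101\log R}\Big\rfloor-1.$$
By (3),
$$\frac{\log n}{202\log R}\le L\le\log n\le R,\qquad n_0=Q^{L+1}/2\le n.$$
We first work with one random graph on $n_0$ vertices.

Call an edge set $F$ *closed* if it is nonempty and has no lonely edge. Call it *bad* if it is closed, $|F|\le R$, and
$$\ell(F)\le2+\frac{|F|}{48L}.$$
A bad set is *minimal* if no proper subset is bad. Every closed proper subset of a minimal bad set has at least three leaves. We will show that there are few minimal bad sets.

### A.1 Structure of a minimal bad set

For $1\le s\le L+1$, relate two vertices of $F$ if they are endpoints of edges of $F$, possibly the same edge, in a common bundle of level at least $s$. The classes of the equivalence relation so generated are the *$s$-classes*. Let $c_s$ be their number, and let $g_s$ be the number of edges of $F$ of level less than $s$.

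**Lemma 10.** *A minimal bad set with $f$ edges satisfies*
$$\sum_{s=1}^{L+1}(c_s-g_s)\ \le\ L+1-\frac f{20}.$$

*Proof.* Write $\ell=\ell(F)$. For an $s$-class $Z$, let $F_Z$ be the set of edges of $F$ of level at least $s$ with endpoints in $Z$. If $F_Z$ is empty, then $Z$ is a single vertex and we call it *trivial*. Otherwise $F_Z$ is closed.

Let $w(Z)$ be the number of leaves of $F$ in $Z$, plus the number of incidences between vertices of $Z$ and edges of $F$ of level less than $s$. Then $\sum_Zw(Z)=\ell+2g_s$, so
$$c_s-g_s=\frac\ell2-\frac12\sum_Z\big(w(Z)-2\big). \tag{8}$$

A trivial class has $w(Z)\ge2$. Indeed, all edges at its vertex have level less than $s$, and the vertex either is a leaf or has degree at least two.

A nontrivial class has $w(Z)\ge\ell(F_Z)$, because a leaf of $F_Z$ either is a leaf of $F$ or meets an edge of level less than $s$. By minimality, $w(Z)\ge3$ unless $F_Z=F$.

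Let $W_s$ be the sum of $w(Z)$ over the nontrivial $s$-classes. Call $s$ *whole* if $F_Z=F$ for some $s$-class. For whole $s$ we have $c_s-g_s=1$ and $W_s=\ell$. For any other $s$, equation (8) and the inequality $w-2\ge w/3$ for $w\ge3$ give
$$c_s-g_s\le\frac\ell2-\frac{W_s}6. \tag{9}$$

Next we bound the $W_s$ from below. Let $f_t$ be the number of edges of $F$ of level $t$. They form a matching, so they have $2f_t$ distinct endpoints. If such an endpoint has no edge in $F$ of level greater than $t$, it is a leaf of $F_Z$ for its $t$-class and contributes at least one to $W_t$. Otherwise its $(t+1)$-class is nontrivial, and its level-$t$ incidence contributes one to $W_{t+1}$. Hence
$$2f_t\le W_t+W_{t+1}.$$
Let $t_0$ be the smallest level in $F$. No $s>t_0$ is whole. Summing over $t\ge t_0$, and using $W_{t_0}=\ell$ if $t_0$ is whole, gives
$$\sum_{s\text{ not whole}}W_s\ \ge\ f-\ell/2.$$

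Together with (9), this yields
$$\sum_{s=1}^{L+1}(c_s-g_s)\le(L+1)\max\{1,\ell/2\}-\frac{f-\ell/2}{6}.$$
Finally, $\ell/2\le1+f/(96L)$ and $f\ge2$. The right side is therefore at most
$$L+1+\frac f{48}-\frac{47f}{576}\ \le\ L+1-\frac f{20}.\qquad∎$$

### A.2 Counting and deleting

The *pattern* of an edge set is its abstract directed graph, together with the levels of the edges and their partition into bundles. The pattern determines the numbers $c_s,g_s$ and whether the set is minimal bad.

To specify a pattern with $f$ edges, give each edge two endpoints in $[2f]$, a level, and a bundle name in $[f]$. There are thus at most $(4Lf^3)^f$ patterns.

Fix the pattern of a minimal bad set, and consider its placements among the $n_0$ strings. Split each string into the digits
$$p_1,\quad(b_1,p_2),\quad\dots,\quad(b_L,p_{L+1}).$$
Each digit has at most $Q$ values. The endpoints of edges in one bundle of level $t$ agree in their first $t$ digits. So the $s$-th digit is constant on each $s$-class, and there are at most $Q^{\sum_sc_s}$ placements.

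A uniform matching between two sets of size $S$ contains $j\le S/2$ specified edges with probability at most $(2/S)^j$. At level $t$ we have $S=Q^{L+1-t}/2\ge2R$. A given placement is therefore present with probability at most
$$\prod_{t=1}^L\big(4Q^{-(L+1-t)}\big)^{f_t}=4^fQ^{-\sum_sg_s}.$$

By Lemma 10, the expected number of minimal bad sets is at most
$$Q^{L+1}\sum_{f=2}^R\Big(\frac{16LR^3}{Q^{1/20}}\Big)^f\ \le\ 2n_0\sum_{f\ge2}8^{-f}\ =\ \frac{n_0}{28}.$$
Here we used $Q^{1/20}\ge R^5$, $L\le R$ and $R\ge128$.

Choose a graph with at most this many minimal bad sets, and delete one edge from each. No bad set remains, and at least $n_0L/2-n_0/28\ge n_0L/3$ edges survive.

Let $F$ be a nonempty set of at most $R$ surviving edges, and let $F'$ be $F$ without its lonely edges. If $F'$ is nonempty, it is closed and not bad. Each leaf of $F'$ is a leaf of $F$ or an endpoint of a removed edge, so
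$$\ell(F)+2\sigma(F)\ \ge\ \ell(F')\ >\ 2+\frac{|F|-\sigma(F)}{48L}.$$
This gives both inequalities in (5). If $F'$ is empty, then $\sigma(F)=|F|$, and (5) follows because a single edge has two leaves.

Take $\lfloor n/n_0\rfloor$ disjoint copies of the surviving graph. They cover at least $n/2$ items, so $nL/6\le|E|\le nL/2$. This gives (4). Since $\ell$ and $\sigma$ add across copies, (5) is preserved. ∎

## Appendix B. Proofs of the results in Section 3

**Lemma 11.** *Draw $z$ from the null law, and suppose (7) holds. Let $g$ be any function of the training sample, the query $e$ and independent randomness, with $\mathbb Eg^2\le1$. Then $\mathbb E[z_eg]\le1/16$.*

*Proof.* Condition on the training pairs and the query. Suppose $e$ occurs $N_e$ times in training. Only those labels carry information about $z_e$. They are independent given $z_e$, and each has mutual information at most $\theta^2$ nats with it. So their joint information is at most $N_e\theta^2$.

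By Pinsker's inequality, the posterior mean of $z_e$ has second moment at most $2N_e\theta^2$. Since $\mathbb EN_e=m/|E|$, the Cauchy–Schwarz inequality gives
$$\mathbb E[z_eg]\le\theta\sqrt{2m/|E|}\le1/16.\qquad∎$$

In both proofs below, we generate the label of a pair $e_i$ as $z_{e_i}\zeta_i$, where the $\zeta_i$ are independent signs of mean $\theta$.

*Proof of Theorem 3.* By (6), the planted ranking has expected correlation $\theta/4=4\epsilon$.

Given the pairs and the $\zeta_i$, both $g^2$ and $z_eg$ are polynomials of degree at most $R$ in $z$. By Theorem 2, any $R$ coordinates of $z$ are independent and uniform under the planted law. Both expectations are therefore the same under the two laws. Lemma 11 gives $\mathbb E[yg]=\theta\,\mathbb E[z_eg]\le\epsilon$. ∎

*Proof of Theorem 4.* Given $z$, generate a sample from $\mathcal D_z$ and run the learner to obtain $g$. Choose a uniform $e\in E$, and accept if $g(e)=z_e$. The acceptance probability is $(1+\mathbb E[z_eg(e)])/2$.

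Under the planted law, (1) and (6) give
$$\mathbb E[z_eg(e)]\ge\frac14-\frac{2\epsilon}\theta=\frac18.$$
Under the null law this expectation is at most $1/16$, by Lemma 11. The advantage is thus at least $1/32$.

All random choices of the test are independent of $z$, so we may fix them without lowering the advantage. The result is a circuit of size $\mathrm{poly}(T)$. ∎

## Appendix C. Proof of Theorem 6

Apply Theorem 2 with $R=1296D^2$, which satisfies (3) for large $n$. The edge count follows from (4).

Fix $y$. We first construct a functional in the variables $(\alpha,\gamma)$, by the method of Grigoriev [10] and Schoenebeck [18]. Polynomials are reduced using $\alpha_x^2=\gamma_k^2=1$, and we identify a monomial with its set of variables.

Let $\partial F$ be the set of variables occurring an odd number of times in $\prod_{e\in F}\chi_e$. For $|F|\le R$, (5) gives $|\partial F|\ge|F|/(144L)$. Since $L\le D$,
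$$|F|\le R\ \text{ and }\ |\partial F|\le3D\quad\Longrightarrow\quad|F|\le R/3. \tag{10}$$

For a monomial $S$ of degree at most $3D$, set
$$\Lambda(S)=\begin{cases}\prod_{e\in F}y_e,&\text{if }S=\partial F\text{ for some }F\text{ with }|F|\le R/3,\\ 0,&\text{otherwise.}\end{cases}$$
Such an $F$ is unique, because the symmetric difference of two choices has at most $R$ edges and empty boundary. In particular, $\Lambda(1)=1$.

For monomials $S,S'$ of degree at most $3D/2$, write $S\sim S'$ if $\Lambda(S\triangle S')\ne0$. By (10), this is an equivalence relation, and within a class
$$\Lambda(S\triangle S')\,\Lambda(S'\triangle S'')=\Lambda(S\triangle S'').$$
The moment matrix is therefore block diagonal, with each block of the form $vv^\top$ for a sign vector $v$. Hence $\Lambda(p^2)\ge0$ whenever $\deg p\le3D/2$.

We need three values of $\Lambda$.

- $\Lambda(\chi_e)=y_e$, by taking $F=\{e\}$.
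- $\Lambda(\alpha_x)=0$, because no graph has exactly one vertex of odd degree.
- $\Lambda(\gamma_k)=0$, because $\partial F=\{\gamma_k\}$ would force $\ell(F)=0$ and $\sigma(F)\le1$, contradicting (5).

Now define $\tilde{\mathbb E}p=\Lambda\big(p(h_{\pi(\alpha,\gamma)})\big)$. By Lemma 1, this substitution at most triples degrees, so normalization and positivity hold. If $p$ vanishes at all rankings, the substituted polynomial vanishes at all $(\alpha,\gamma)$ and reduces to zero. Thus $\tilde{\mathbb E}$ is a pseudo-ranking of degree $D$. By (2), $\tilde{\mathbb E}X_e=y_e/2$. ∎

## Appendix D. Proofs of the results in Section 5

For a multigraph with $k$ vertices and average degree $\tau$, write
$$\mu_x=d_x+\tau,\qquad\bar\mu=\sum_x\mu_x=2\tau k,\qquad\nu_x=\mu_x/\bar\mu\ge\frac1{2k},\qquad\varphi_x=\sqrt{\mu_x}.$$
The matrix $\mathscr L$ is entrywise nonnegative and has norm at most one. Also, $\mathscr L\varphi\le\varphi$ entrywise.

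### D.1 Proof of Lemma 8

We adapt the random walk argument of [4, 21]. Suppose a multigraph on $k\le n$ vertices is not $(n^\beta,\lambda)$-simple. We claim that one can find an induced subgraph with at most $n^{-\beta/4}k$ vertices and average degree at least $\lambda^{21/\beta}\tau$.

Put
$$s=\Big\lfloor\frac{\beta\ln n}{4\ln(1/\lambda)}\Big\rfloor\ge1,\qquad r_0=n^{\beta/2},\qquad\rho=n^{-1/s}\ge\lambda^{8/\beta}.$$
We have $\operatorname{tr}\mathscr L^{2s}\ge n^\beta\lambda^{2s}\ge r_0$. So some vertex $x_0$ has $\|\mathscr L^se_{x_0}\|^2\ge r_0\nu_{x_0}\ge n^{-2}$.

Let $v_j=\mathscr L^je_{x_0}$. The norms $\|v_j\|$ are nonincreasing, starting at $1$ and ending at $\|v_s\|\ge1/n$. Hence $\|v_{j+1}\|\ge\rho\|v_j\|$ for some $j<s$. Also $\langle v_i,\varphi\rangle\le\varphi_{x_0}$, so
$$\frac{\langle v_i,\varphi\rangle}{\|v_i\|}\le\sqrt{\bar\mu/r_0}\qquad\text{for all }i\le s.$$

Set $w=v_j/\|v_j\|+v_{j+1}/\|v_{j+1}\|$ and $f_x=w_x/\varphi_x\ge0$. Then
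$$f^\top Af\ge2\rho,\qquad\sum_x\mu_xf_x^2\le4,\qquad\sum_x\mu_xf_x\le2\sqrt{\bar\mu/r_0}.$$
Replace by zero every entry of $f$ below $t=(\rho/4)\sqrt{r_0/\bar\mu}$. This lowers $f^\top Af$ by at most $2t\sum_x\mu_xf_x\le\rho$. The remaining support has size at most
$$\frac4{t^2\tau}=\frac{128k}{\rho^2r_0}\le n^{-\beta/4}k,$$
where we used $n^{\beta/4}\ge\lambda^{-25/\beta}$.

For the truncated vector, Cauchy–Schwarz gives
$$\rho^2\le\Big(\sum_{x,x'}A_{xx'}\min\{f_x^2,f_{x'}^2\}\Big)\Big(\sum_{x,x'}A_{xx'}\max\{f_x^2,f_{x'}^2\}\Big).$$
The second factor is at most 8. So the first is at least $(\rho^2/32)\sum_x\mu_xf_x^2$. Integrating over the level sets of $f^2$, we find a nonempty level set $S$ inside the support with
$$\sum_{x,x'\in S}A_{xx'}\ \ge\ \frac{\rho^2}{32}\sum_{x\in S}\mu_x\ \ge\ \lambda^{21/\beta}\tau|S|.$$
This proves the claim. All the choices can be made in polynomial time.

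The claim can be applied at most $4/\beta$ times in succession. So any multigraph of average degree $\tau$ contains a simple subgraph of average degree at least $\kappa\tau$.

While more than $\eta M$ edges remain, find such a subgraph, record it as a piece, and remove its edges. Each piece has average degree at least $2\kappa\eta M/n$. The pieces have at most $M$ edges in total, so their vertex counts sum to at most $n/(\kappa\eta)$. ∎

### D.2 Proof of Lemma 9

Give each vertex a score $P_x\in[k]$, and consider the objective
$$\sum_{e=(u,v)}y_e\,\mathrm{sign}(P_v-P_u),\qquad\mathrm{sign}(0)=0.$$
Let $t_*=\lceil2r\lambda^{-2}\ln k\rceil$. Maximize the expected objective over consistent local distributions on sets of at most $t_*+2$ scores. Impose the following constraint: after conditioning on any values of at most $t_*$ scores, the covariance matrix of the indicators $1\{P_x=a\}$ is positive semidefinite.

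This is a semidefinite program of size $k^{O(t_*)}$ [5]. Every ranking is feasible, so its value is at least the optimum over rankings. Fix for now a conditioning on fewer than $t_*$ scores.

**Coarsening.** For each $x$, take the quantiles of $P_x$ of orders $\eta,2\eta,\dots,1-\eta$ as singleton cells. The remaining intervals form the other cells. There are at most $2q$ cells, and each cell that is not a singleton has probability at most $\eta$. Summing over the cells $I$ of $u$ and $J$ of $v$, define
$$\Delta_{uv}=\sum_{I,J}\big|\mathrm{Cov}(1\{P_u\in I\},1\{P_v\in J\})\big|,\qquad K_{uv}=\sum_{I,J}\mathrm{Cov}(1\{P_u\in I\},1\{P_v\in J\})^2.$$
Then $K_{uv}\le\Delta_{uv}^2\le4q^2K_{uv}$.

Call $(I,J)$ *undecided* if the cells intersect and are not both singletons. On every other pair of cells, $\mathrm{sign}(P_v-P_u)$ is constant.

Under the product of the marginals, undecided pairs have probability at most $6\eta$. Indeed, two partitions into at most $2q$ intervals have at most $4q$ intersecting pairs. Those with no singleton contribute at most $4q\eta^2=4\eta$. Those with exactly one singleton contribute at most $2\eta$.

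Consider the function of the two cells that equals $1$ on undecided pairs and $y_e\,\mathrm{sign}(P_v-P_u)$ otherwise. It is bounded by one in absolute value and dominates the payoff of $e$. It exceeds the payoff only on undecided pairs, and there by at most two. So replacing the joint distribution by the product of the marginals lowers the expected payoff of $e$ by at most
$$12\eta+\Delta_{uv}\ \le\ 12\eta+2q\sqrt{K_{uv}}. \tag{11}$$

**From edges to random pairs.** Write the covariances of the cell indicators as inner products of vectors $a_{u,I}$. As in [5], $K$ is the Gram matrix of the vectors $\sum_Ia_{u,I}\otimes a_{u,I}$, so it is positive semidefinite. Also $K_{uu}\le1$, since it is the squared Frobenius norm of a covariance matrix with trace at most one. Hence $0\le K_{uv}\le1$.

Let $\tilde K_{uv}=\sqrt{\nu_u\nu_v}\,K_{uv}$. Simplicity gives $\mathscr L\preceq\lambda I+\Pi$ for a projection $\Pi$ of rank at most $r$. Therefore
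$$\frac1M\sum_{e=(u,v)}K_{uv}=2\langle\mathscr L,\tilde K\rangle\le2\lambda+2\sqrt r\,\|\tilde K\|_F\le2\lambda+2\sqrt{2r\,\mathbb E_{u,v\sim\nu}\,\mathrm I(P_u;P_v)}. \tag{12}$$
Here $\mathrm I$ denotes mutual information. The last step uses $K_{uv}^2\le K_{uv}\le\Delta_{uv}^2$, Pinsker's inequality and data processing.

**Choosing the conditioning.** Let $x_1,x_2,\dots$ be independent draws from $\nu$. The chain rule gives
$$\sum_{t=0}^{t_*-1}\mathrm I(P_u;P_{x_{t+1}}\mid P_{x_1},\dots,P_{x_t})\le\ln k.$$
Choose $t<t_*$ uniformly, and condition on values of $P_{x_1},\dots,P_{x_t}$ drawn from their local distribution. This preserves the objective in expectation. The mutual information term in (12) has expectation at most $(\ln k)/t_*$. By Jensen's inequality, the left side of (12) has expectation at most $4\lambda$.

Now sample all scores independently from their conditioned marginals. By (11), the expected loss per edge is at most
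$$12\eta+4q\sqrt\lambda=16\eta.$$
Sort by score, breaking ties uniformly at random. This gives a ranking with the same expected payoff. ∎

### D.3 Proof of Theorem 7

We use a standard count of acyclic orientations.

**Lemma 12.** *On a multigraph with $k$ vertices and $M$ edges, rankings induce at most $\exp(\sqrt{2kM})$ sign patterns.*

*Proof.* Two distinct orientations with the same out-degrees differ on a set of edges containing a directed cycle. So an acyclic orientation is determined by its out-degrees. The number of patterns is at most $\prod_x(d_x+1)\le(1+2M/k)^k$. Now use $\ln(1+x)\le\sqrt x$. ∎

Set
$$q=\lceil20/\epsilon\rceil,\quad\eta=1/q,\quad\lambda=\eta^4,\quad\beta=\delta/2,\quad\kappa=\lambda^{84/\beta^2}.$$
If $n<\lambda^{-100/\beta^2}$, take a majority vote separately for each pair. This is empirical risk minimization over all predictors. It needs $O(n^2/\epsilon^2)$ examples, which is within the claimed bound.

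Otherwise run Algorithm 1 with $m=\lceil2^8n/(\kappa\eta^5)\rceil$. Its $2m-1$ examples are within the claimed bound. The lower bound on $n$ gives $\lambda^{-2}\ln^2n\le n^\beta$, so the running time is $\exp(O(n^\delta))\,\mathrm{poly}(m)$.

To bound the error, let the query and its unseen label be a fresh example. The list in Step 2 then consists of $2m$ independent examples. The list, the coins and the index of the query's couple are mutually independent.

Condition on the list, including all labels. This fixes the pieces. Let $\mathcal F\subseteq\{-1,0,1\}^{2m}$ consist of the predictions obtained by choosing a ranking for each piece and predicting zero on uncovered pairs. Let $n'\le n/(\kappa\eta)$ be the total vertex count of the pieces. Applying Lemma 12 to their disjoint union gives
$$\ln|\mathcal F|\le2\sqrt{n'm}.$$

For a vector of predictions $f$, let $S_{\rm vis}(f)$ and $S_{\rm hid}(f)$ be the sums of label times prediction over the visible and hidden examples. For fixed $f$, their difference is a Rademacher sum in the $m$ coins, with coefficients in $[-2,2]$. The sub-Gaussian maximal inequality gives
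$$\mathbb E\max_{f\in\mathcal F}\big(S_{\rm vis}(f)-S_{\rm hid}(f)\big)\le\sqrt{8m\ln|\mathcal F|}\le4m\,(n'/m)^{1/4}\le\eta m. \tag{13}$$

Let $\hat f\in\mathcal F$ be the output of Step 3, and let $h^*$ be a best ranking for the distribution. Relative to $h^*$, the uncovered pairs cost at most $2\eta m$ on the visible examples. Lemma 9 costs at most $32\eta m$ in expectation over all pieces. Averaging over the list and using (13),
$$\mathbb E\,S_{\rm hid}(\hat f)\ \ge\ m\,\mathrm{cor}(h^*)-35\eta m.$$

Given the list and the coins, the query is uniform among the hidden examples and independent of $\hat f$. Its expected correlation is therefore
$$\frac1m\,\mathbb E\,S_{\rm hid}(\hat f)\ \ge\ \mathrm{cor}(h^*)-35\eta\ \ge\ \mathrm{cor}(h^*)-2\epsilon.$$
This is (1). ∎
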